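# An elementary uniqueness proof for the HJBI equation of a one-dimensional bounded noise process under ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka and Tsujimura derived a nonlocal, degenerate parabolic Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation for managing a bounded population under ambiguity. They proved that it has at most one viscosity solution and at most one bounded distribution solution. We give short proofs of both theorems in their setting: the state lies in $[0,1]$, the coefficients are time-independent and Lipschitz continuous, and the diffusion vanishes exactly at the end points. In the viscosity proof, a parabola through two points replaces the Crandall-Ishii lemma, and no result of viscosity theory is invoked. The distribution proof is one energy estimate, and it does not need the original $C^2$ assumption on the growth rate.

**AMS Classification**

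49L25: Viscosity solutions

35K65: Degenerate parabolic equations

35D30: Weak solutions

93E20: Optimal stochastic control

## 1. Introduction

A population with limited resources fluctuates within a bounded range, and stochastic logistic models describe this by letting the noise vanish at both ends of the range [1]. A manager who distrusts such a model can use multiplier robust control [2], in which an opponent distorts the noise at an entropic cost. Yoshioka and Tsujimura [3] applied this approach to logistic dynamics with upward and downward jumps. Their main results are that the resulting HJBI equation has at most one viscosity solution (Theorem 1 of [3]) and at most one distribution solution (Theorem 2 of [3]).

Their viscosity proof doubles time and space, and then applies the Crandall-Ishii lemma and a structure condition. That lemma carries most of the difficulty. Its proof uses sup-convolutions, Jensen's lemma, and Alexandrov's theorem on twice differentiability of convex functions [4]. Recent comparison results for related equations also rely on it, both in one dimension [5] and with jumps [6].

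The objective of this paper is to remove this machinery. Suppose that $U-V$ has a local maximum at $\bar x$, and draw a parabola $P$ that agrees with $V$ at $\bar x\pm\ell$. Between these two points, either $V-P$ has a local minimum or $U-P$ has a local maximum. The curvature of $P$ is still free, and we choose it so that each alternative violates a viscosity inequality. The proof needs no doubling in space, semijets, matrix inequalities, or exponential change of the unknown, and its penalty parameters are fixed once. For distribution solutions, we estimate the difference of two solutions directly. This avoids the contraction mapping of [3] and the solvability theory for degenerate linear equations on which it rests.

Several ingredients come from earlier work. Penalties that blow up at the boundary of an invariant domain were used by Castorina et al. [7], and logarithmic ones appear in Porretta and Ricciardi [8] and Zhu [5]. The paper [8] also proves uniqueness of bounded weak solutions for local equations with convex Hamiltonians. Doubling of time is standard [4], and Lions and Souganidis [9] regularize in time to reduce first-order junction problems to stationary ones. Ohavi [10] builds test functions at a junction by solving ordinary differential equations, and our parabolas are approximate solutions of such an equation. Subtracting an interpolating parabola goes back to Schwarz's argument on symmetric second derivatives [11]. The sign argument and the $L^2$ bound for the jump terms are adapted from [3] and are proved again here. Our contribution is Lemma 2 and its use in place of the Crandall-Ishii lemma, for which we know of no earlier source.

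Section 2 recalls the equation. Section 3 proves two lemmas and the two theorems. Section 4 discusses the scope of the method.

## 2. Mathematical model

### 2.1 Mathematical setting

Set $\Omega=[0,1]$ and $D=[0,T)\times\Omega$ with $T>0$. In the model of [3], the population has the density-dependent growth rate $a$, the noise intensity $\sigma>0$, and the migration rates $\gamma_0,\gamma_1\ge0$. It jumps from $x$ to $(1-z)x$ or to $z+(1-z)x$ with the intensities $\nu_1,\nu_2>0$, where $z$ has the density $g_1$ or $g_2$, respectively. The disutility of the population is $f$.

The manager chooses $q\in Q=[0,q_{\max}]$, which gives the growth factor $r(q)$ at the cost $h(q)$. The opponent distorts the jump intensities and shifts the Brownian drift by $\lambda\in\Lambda=[-\lambda_{\max},\lambda_{\max}]$. The ambiguity-aversion parameters are $\psi_0,\psi_1,\psi_2>0$.

The following conditions are assumed throughout. They all follow from the standing assumptions of [3].

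***Assumption 1***

*The functions $a$ and $f$ are Lipschitz continuous in $\Omega$, with $a(0)=a(1)=0$ and $a>0$ in $(0,1)$. The functions $r$ and $h$ are continuous in $Q$. Each $g_i$ is a probability density on $(0,1)$ with*

$$m_i=\int_0^1\frac{g_i(z)}{1-z}\,\mathrm dz<+\infty .$$

### 2.2 HJBI equation

Set $A(x)=\sigma^2a(x)^2/2$, $b(x)=\gamma_1(1-x)-\gamma_0x$, and

$$H(x,p)=f(x)+\min_{q\in Q}\{r(q)a(x)p+h(q)\}+\max_{\lambda\in\Lambda}\Big\{\sigma\lambda a(x)p-\frac{\lambda^2}{2\psi_0}\Big\}.$$

Taking minima and maxima preserves uniform Lipschitz bounds. Hence there is a constant $L$ with

$$|H(x,p)-H(x,p')|\le La(x)|p-p'|,\qquad |H(x,p)-H(y,p)|\le L|x-y|(1+|p|). \tag{1}$$

The local and nonlocal operators are

$$\mathcal L\varphi=A\varphi_{xx}+b\varphi_x+H(x,\varphi_x),\qquad N\varphi=\sum_{i=1}^2k_i(\varphi-J_i\varphi),$$

where $k_i(y)=\frac{\nu_i}{\psi_i}(1-e^{-\psi_iy})$ and

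$$J_1\varphi(x)=\int_0^1g_1(z)\varphi((1-z)x)\,\mathrm dz,\qquad J_2\varphi(x)=\int_0^1g_2(z)\varphi(z+(1-z)x)\,\mathrm dz .$$

They act on the space variable only, and $N$ is the operator $K+M$ of [3]. The HJBI equation, Eq. (17) of [3], reads

$$\Phi_t+\mathcal L\Phi=N\Phi\quad\text{in }D,\qquad \Phi(T,\cdot)=0. \tag{2}$$

Note that $Nu\in C(\bar D)$ if $u\in C(\bar D)$, and that adding a constant to $u$ does not change $Nu$.

***Remark 1***

We use only that each $k_i$ is nondecreasing and locally Lipschitz continuous. The proofs therefore also cover the form in Eqs. (13)–(14) of [3], where

$$k_i(y)=\min_{0\le\theta\le\theta_{\max}}\Big\{\nu_i\theta y+\frac{\nu_i}{\psi_i}(\theta\ln\theta+1-\theta)\Big\}.$$

## 3. Mathematical analysis

### 3.1 Key Lemmas

The first lemma lets both proofs work away from the end points. Set

$$\rho(x)=-\ln\big(x(1-x)\big)>0,\qquad 0<x<1 .$$

***Lemma 1***

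*There is a constant $C_0>0$ such that, in $(0,1)$,*

$$a|\rho'|\le C_0,\qquad b\rho'\le C_0,\qquad J_i\rho-\rho\le C_0\quad(i=1,2), \tag{3}$$

*and, for every $\eta>0$ and $\varphi\in C^2(0,1)$,*

$$\mathcal L(\varphi+\eta\rho)\le\mathcal L\varphi+C_0\eta . \tag{4}$$

**(Proof of Lemma 1)**

Assumption 1 gives $a(x)\le Cx(1-x)$. Since $\rho'=-x^{-1}+(1-x)^{-1}$ and $\rho''=x^{-2}+(1-x)^{-2}$, both $a|\rho'|$ and $A\rho''$ are bounded. Moreover,

$$b\rho'=\gamma_0+\gamma_1-\gamma_1\frac{1-x}{x}-\gamma_0\frac{x}{1-x}\le\gamma_0+\gamma_1 .$$

Each of the two jump destinations $y$ satisfies $y(1-y)\ge(1-z)x(1-x)$. Thus $\rho(y)-\rho(x)\le-\ln(1-z)\le(1-z)^{-1}$, and so $J_i\rho-\rho\le m_i$. Finally, (1) gives

$$\mathcal L(\varphi+\eta\rho)-\mathcal L\varphi\le\eta\,(A\rho''+b\rho'+La|\rho'|),$$

and the expression in parentheses is bounded above. □

The second lemma supplies the test functions.

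***Lemma 2***

*Let $U,V$ be continuous near $\bar x\in(0,1)$, let $U-V$ have a local maximum at $\bar x$, and let $c\in\mathbb R$. For each small $\ell>0$, there are a polynomial $P_\ell$ of degree at most two and a point $x_\ell\in(\bar x-\ell,\bar x+\ell)$ such that*

*(i) $U-P_\ell$ has a local maximum at $x_\ell$, or*

*(ii) $V-P_\ell$ has a local minimum at $x_\ell$.*

*Moreover, $\mathcal LP_\ell(x_\ell)\to c$ as $\ell\to0$.*

**(Proof of Lemma 2)**

Every parabola that agrees with $V$ at $\bar x\pm\ell$ has the same slope at $\bar x$, namely

$$p=\frac{V(\bar x+\ell)-V(\bar x-\ell)}{2\ell}.$$

Since $A(\bar x)>0$, exactly one of them satisfies $\mathcal LP_\ell(\bar x)=c$. Its second derivative is

$$P_\ell''=\frac{c-b(\bar x)p-H(\bar x,p)}{A(\bar x)},$$

so $|P_\ell''|\le C(1+|p|)$. Here and below, the constants do not depend on $\ell$. For $|x-\bar x|\le\ell$, (1) and the Lipschitz continuity of $A$ and $b$ give

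$$|\mathcal LP_\ell(x)-c|\le C\ell\,(1+|p|+|P_\ell''|)\le C'(\ell+\ell|p|).$$

The right-hand side tends to zero, because $\ell p\to0$ by continuity of $V$.

Now work on $[\bar x-\ell,\bar x+\ell]$, at whose ends $V-P_\ell$ vanishes. If $V(\bar x)\le P_\ell(\bar x)$, then $V-P_\ell$ attains its minimum at an interior point, which gives (ii). Otherwise $U-P_\ell=(U-V)+(V-P_\ell)$ is larger at $\bar x$ than at both ends, which gives (i). □

### 3.2 Viscosity solution approach

We use the definition of [3].

***Definition 1***

*A viscosity sub-solution is a function $u\in C(D)\cap USC(\bar D)$ with $u(T,\cdot)\le0$ such that, for every $\varphi\in C^2(\bar D)$,*

$$\varphi_t+\mathcal L\varphi\ge Nu\quad\text{at each local maximum point of }u-\varphi\text{ in }D. \tag{5}$$

*A viscosity super-solution is a function $v\in C(D)\cap LSC(\bar D)$ with $v(T,\cdot)\ge0$ such that, for every $\varphi\in C^2(\bar D)$,*

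$$\varphi_t+\mathcal L\varphi\le Nv\quad\text{at each local minimum point of }v-\varphi\text{ in }D. \tag{6}$$

*A viscosity solution is a function in $C(\bar D)$ with both properties.*

Only derivatives of $\varphi$ at the contact point occur in (5) and (6). Thus $\varphi$ needs to be $C^2$ only near that point, and the local ordering $u\le\varphi$ or $v\ge\varphi$ required in [3] can be arranged by adding a constant.

The next statement contains Theorem 1 and Corollary 1 of [3]. Its proof uses (5) and (6) only in $(0,T)\times(0,1)$.

***Theorem 1***

*Under Assumption 1, every viscosity sub-solution $u$ and every viscosity super-solution $v$ satisfy $u\le v$ in $\bar D$. In particular, (2) has at most one viscosity solution.*

**(Proof of Theorem 1)**

Suppose not. By continuity in $D$, we have $u-v=2m>0$ at some $(t_*,x_*)\in(0,T)\times(0,1)$. The set $\{u-v\ge m\}$ is compact by semicontinuity, and it does not meet $t=T$. After decreasing $T$ slightly and replacing $u$ by $u-m$, we may therefore assume

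$$u,v\in C(\bar D),\qquad u(T,\cdot)\le v(T,\cdot),\qquad u(t_*,x_*)>v(t_*,x_*). \tag{7}$$

These changes preserve (5) and (6). Let $R$ bound $|u|$ and $|v|$, and let $C_1$ be the sum of the Lipschitz constants of $k_1$ and $k_2$ on $[-2R,2R]$.

*Step 1: An interior maximum.* On $(0,T]^2\times(0,1)$, set

$$W(t,s,x)=u(t,x)-v(s,x)-\eta\rho(x)-\frac\delta t-\frac\delta s-\frac{(t-s)^2}{\varepsilon}.$$

Fix $\delta>0$ and then $\eta>0$ so small that

$$W(t_*,t_*,x_*)>0,\qquad C_0(1+C_1)\eta<2\delta/T^2. \tag{8}$$

The penalties blow up at the omitted boundary points, so $W$ attains a positive maximum at some $(\bar t,\bar s,\bar x)$. Positivity gives

$$(\bar t-\bar s)^2\le2R\varepsilon,\qquad u(\bar t,\bar x)-v(\bar s,\bar x)>2\delta/T.$$

By (7) and uniform continuity, these inequalities force $\bar t,\bar s<T$ when $\varepsilon>0$ is small. Fix such an $\varepsilon$.

*Step 2: Elimination of time.* With $\tau=(\bar t+\bar s)/2$, set

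$$\alpha(t)=\frac\delta t+\frac{2(t-\tau)^2}{\varepsilon}+(t-\bar t)^2,\qquad \beta(s)=\frac\delta s+\frac{2(s-\tau)^2}{\varepsilon}+(s-\bar s)^2,$$

$$U(x)=\max_{0<t\le T}\{u(t,x)-\alpha(t)\}-\eta\rho(x),\qquad V(x)=\min_{0<s\le T}\{v(s,x)+\beta(s)\}.$$

Let $t(x)$ and $s(x)$ be any points attaining these extrema. The functions $U,V$ are continuous in $(0,1)$ because $u,v$ are uniformly continuous. We have $(t-s)^2\le2(t-\tau)^2+2(s-\tau)^2$, with equality at $(\bar t,\bar s)$. Therefore

$$\begin{aligned}U(x)-V(x)+(t(x)-\bar t)^2+(s(x)-\bar s)^2&\le W(t(x),s(x),x)\\&\le W(\bar t,\bar s,\bar x)\le U(\bar x)-V(\bar x).\end{aligned}$$

It follows that $U-V$ is maximal at $\bar x$, and that $t(x)\to\bar t$ and $s(x)\to\bar s$ as $x\to\bar x$.

*Step 3: Choice of $c$.* Set $w=u(\bar t,\cdot)-v(\bar s,\cdot)$. The function $w-\eta\rho$ is maximal over $(0,1)$ at $\bar x$, and jumps from $\bar x$ land in $(0,1)$. By (3),

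$$(w-J_iw)(\bar x)\ge\eta(\rho-J_i\rho)(\bar x)\ge-C_0\eta .$$

Each $k_i$ is nondecreasing, so the definition of $C_1$ gives $Nu(\bar t,\bar x)-Nv(\bar s,\bar x)\ge-C_0C_1\eta$. We also have

$$\alpha'(\bar t)+\beta'(\bar s)=-\delta/\bar t^{\,2}-\delta/\bar s^{\,2}\le-2\delta/T^2.$$

By (8), there is then a number $c$ with

$$Nv(\bar s,\bar x)+\beta'(\bar s)<c<Nu(\bar t,\bar x)-\alpha'(\bar t)-C_0\eta . \tag{9}$$

*Step 4: Contradiction.* Apply Lemma 2 to $U$, $V$, and $c$. One of its two alternatives holds along a sequence $\ell\to0$. Write $t_\ell=t(x_\ell)$ and $s_\ell=s(x_\ell)$. These converge to $\bar t$ and $\bar s$, so they eventually lie in $(0,T)$.

In case (i), $u-(\alpha+P_\ell+\eta\rho)$ has a local maximum at $(t_\ell,x_\ell)$. Then (5) and (4) give

$$\alpha'(t_\ell)+\mathcal LP_\ell(x_\ell)+C_0\eta\ge Nu(t_\ell,x_\ell).$$

Letting $\ell\to0$ contradicts the right inequality in (9).

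In case (ii), $v-(P_\ell-\beta)$ has a local minimum at $(s_\ell,x_\ell)$. Then (6) gives

$$-\beta'(s_\ell)+\mathcal LP_\ell(x_\ell)\le Nv(s_\ell,x_\ell).$$

Letting $\ell\to0$ contradicts the left inequality in (9). □

### 3.3 Distribution solution approach

Write $\|\cdot\|$ for the norm of $L^2(\Omega)$. Let $\mathcal W_0$ be the completion of $C^1(\Omega)$ for the squared norm

$$\|aw_x\|^2+\|w\|^2+\gamma_1w(0)^2+\gamma_0w(1)^2 .$$

This norm is equivalent to that of [3], where an end-point term is likewise omitted when its migration rate is zero. An element of $\mathcal W_0$ is determined by a function in $H^1_{\rm loc}(0,1)$ together with the end-point values that occur in the norm. Set

$$\mathcal H=\{u\in L^2(0,T;\mathcal W_0):\ u_t\in L^2(0,T;\mathcal W_0^*)\},$$

where $u_t$ is defined through the $L^2(\Omega)$ pairing.

For fixed $\mu\in\mathbb R$ and $\omega\in\{0,1\}$, consider the identity

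$$\int_0^Te^{\mu t}\Big\{-\langle u_t,v\rangle+\int_\Omega\big[Au_xv_x+(\omega A'-b)u_xv-H(x,u_x)v+(Nu)v\big]\mathrm dx\Big\}\mathrm dt=0. \tag{10}$$

The case $\omega=0$ is Eq. (51) of [3] as printed. The case $\omega=1$ results from integrating (2) by parts, as is done in Eq. (58) of [3]. We treat both.

In [3], the identity is imposed for all $v\in\mathcal H$. We need only two classes of test functions, for which the drift term is unambiguous. If $v$ vanishes for $x$ outside a compact subset of $(0,1)$, this term is an ordinary integral. If $v\in C^1(\bar D)$, its continuous extension from smooth $u$ is

$$-\int_\Omega bu_xv\,\mathrm dx=\int_\Omega u\,(bv)_x\,\mathrm dx+\gamma_1(uv)_{x=0}+\gamma_0(uv)_{x=1}. \tag{11}$$

We use the standard chain rule [12, Section 5.9.2]: if $y\in L^2(0,T;H_0^1)$ and $y_t\in L^2(0,T;H^{-1})$, then $y\in C([0,T];L^2)$, and $\|y\|^2$ is absolutely continuous with derivative $2\langle y_t,y\rangle$.

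A *cut-off* is a Lipschitz function $\chi$ with compact support in $(0,1)$. Multiplication by $\chi$ is bounded from $\mathcal W_0$ to $H_0^1$, and $H_0^1$ embeds continuously in $\mathcal W_0$. Hence, for $u\in\mathcal H$, the chain rule applies to $y=\chi u$, and $\chi^2u\in\mathcal H$.

***Definition 2***

*A distribution solution is a bounded $u\in\mathcal H$ such that (10) holds for every $v\in\mathcal H$ in the two classes above, and $(\chi u)(T)=0$ for every cut-off $\chi$.*

Every distribution solution of [3] with zero terminal value meets these requirements. The next statement therefore contains Theorem 2 of [3], which assumes in addition that $a\in C^2(\Omega)$ and that $\mu$ is large.

***Theorem 2***

*Under Assumption 1, for each $\mu\in\mathbb R$ and $\omega\in\{0,1\}$, there is at most one distribution solution.*

**(Proof of Theorem 2)**

Let $u_1,u_2$ be solutions and set $w=u_1-u_2$. For fixed $z$, both jump maps are affine maps of $\Omega$ into itself with slope $1-z$. The Cauchy-Schwarz inequality and a change of variables thus give $\|J_iw\|^2\le m_i\|w\|^2$. Since $u_1,u_2$ are bounded, it follows that

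$$\|Nu_1-Nu_2\|\le C\|w\|. \tag{12}$$

For $n\in\mathbb N$, take the cut-off $\chi=\min\{1,(n-\rho)^+\}$. Almost everywhere, $\chi'$ equals $0$ or $-\rho'$. So (3) gives

$$a|\chi'|\le C_0,\qquad -b\chi'\le C_0 . \tag{13}$$

Below, $C$ is independent of $n$ and $t$. Subtract the identities (10) for $u_1$ and $u_2$, with $v=e^{-\mu t}\zeta(t)\chi^2w$ and arbitrary $\zeta\in C_c^\infty(0,T)$. For almost every $t$, we obtain

$$\begin{aligned}-\frac12\frac{\mathrm d}{\mathrm dt}\|\chi w\|^2+\frac{\sigma^2}2\|a\chi w_x\|^2={}&\int_\Omega b\chi^2ww_x\,\mathrm dx-\int_\Omega(2A\chi'+\omega A'\chi)\chi ww_x\,\mathrm dx\\&+\int_\Omega\chi^2w\,[H(x,u_{1,x})-H(x,u_{2,x})]\,\mathrm dx\\&-\int_\Omega\chi^2w\,(Nu_1-Nu_2)\,\mathrm dx .\end{aligned}$$

The first term on the right equals $\int_\Omega(-\tfrac12b'\chi^2-b\chi\chi')w^2\,\mathrm dx$, which is at most $C\|w\|^2$ by (13). The second and third terms are at most $C\|a\chi w_x\|\,\|w\|$, by $A|\chi'|+|A'|\le Ca$ and (1). The fourth is at most $C\|w\|^2$ by (12).

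Young's inequality now gives $-\frac{\mathrm d}{\mathrm dt}\|\chi w\|^2\le C\|w\|^2$. Integrating from $t$ to $T$ and letting $n\to\infty$ yields

$$\|w(t)\|^2\le C\int_t^T\|w(s)\|^2\,\mathrm ds\quad\text{for almost every }t.$$

By Gronwall's inequality, $w=0$ almost everywhere in $D$.

It remains to identify the end-point values. For $v\in C^1(\bar D)$, all interior terms in the difference of the identities (10) now cancel, and (11) leaves

$$\int_0^Te^{\mu t}\big[\gamma_1w(t,0)v(t,0)+\gamma_0w(t,1)v(t,1)\big]\mathrm dt=0 .$$

Since $v$ is arbitrary, the end-point values that occur in the norm vanish for almost every $t$. Hence $w=0$ in $\mathcal H$. □

## 4. Conclusions

Both uniqueness theorems of Yoshioka and Tsujimura [3], together with their viscosity comparison principle, follow from a logarithmic penalty and short interior arguments. The viscosity proof uses only calculus and compactness, and it shows that the inequalities at $x=0$ and $x=1$ are not needed for uniqueness. The distribution proof shows that Lipschitz continuity of $a$ suffices and that the weight $e^{\mu t}$ plays no role.

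The parabola argument relies on a single space variable, positive diffusion in the interior, and time-independent coefficients. All three hold for the equation in the theorems of [3]. The argument does not replace the Crandall-Ishii lemma in general, and we have not treated existence or the time-dependent variant mentioned in Remark 5 of [3]. Whether a similarly short proof is available for several interacting species is a question for further work.
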